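# A Complex Analytic Approach to System Identification with Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which inputs allow the best low-order model of a linear system to be identified, and how fast, in the presence of Gaussian noise and arbitrary unmodeled dynamics of bounded $\mathcal H_2$ or $\mathcal H_\infty$ norm. First, uniform consistency is possible if and only if the $z$-transform of the input lies outside the Nevanlinna class. Thus a binary input works exactly when it is not eventually periodic, while an input with a white spectrum can fail. Second, a formula of Szegő type gives the sample complexity of every input, up to a logarithmic factor and constant factors in the accuracy. Third, no fixed input of finite power attains the parametric rate: at most data lengths $n$, the error is at least of order $\sqrt{\log n/n}$. The rate $n^{-1/2}$ is recovered by a bounded input if $n$ is known in advance. Finally, almost every white noise input attains the order $\sqrt{\log n/n}$, and we compute the exact constant.

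**Keywords:** input design, Nevanlinna class, robust identification, sample complexity, unmodeled dynamics

## I. INTRODUCTION

A system is usually more complex than the models fitted to it. The goal of identification is then to find its best approximation in the model class, whatever the residual dynamics may be. When there is no residual, persistency of excitation tells us which inputs are adequate, and the input spectrum gives the accuracy [9]. This paper finds the corresponding conditions when only a bound on the energy or the gain of the residual is known.

Purely worst-case formulations lead to an error floor and exponential sample complexity [17], [4]. This motivated mixed formulations, with worst-case unmodeled dynamics and stochastic or weakly correlated noise [20], [21], [22], [19]. Saligrama [12] required the worst-case error to converge in probability, and expressed consistency through the existence of instruments that decorrelate the input. He verified this condition for $\ell_1$ residuals. For $\mathcal H_2$ residuals, which arise naturally from orthogonal approximation, no admissible input was exhibited. A calculation with the autocorrelations of white noise led him to expect that few exist [12, Sec. V-B].

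Later finite-sample analyses obtain rates close to $n^{-1/2}$ [18], [10], [14], [8]. They use resets, or a prescribed decay of the impulse response, or a random input drawn after the system is fixed. They do not decide whether a given input record works for an entire ball of unmodeled dynamics.

We settle this question for all inputs of finite power. Section II formulates the problem, and Section III reduces it to a quadratic extremal problem. Section IV shows that the adequate inputs are precisely those of unbounded Nevanlinna characteristic, and gives their sample complexity. Section V shows that a factor $\log n$ in the squared error is unavoidable unless the input is designed for the data length. Section VI shows that almost every white input of variance $\nu$ has minimum radius of uncertainty
$$R_n\sim\chi\sigma\sqrt{e^{\gamma_E-1}\,\frac{\log n}{\nu n}}.$$
Here $\sigma^2$ is the noise variance, $\chi$ is the usual Gaussian confidence factor and $\gamma_E$ is Euler's constant. For FIR models, no fixed input of the same power improves the asymptotic squared error by more than the factor $e^{\gamma_E}\approx1.78$.

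Several tools are borrowed. The reduction in Section III follows Donoho's modulus of continuity method [5] and the instrument viewpoint of [12]. The link between bounded characteristic and multiplication operators on $\mathcal H_2$ is classical [6], [13]. Theorem 2 combines the Szegő–Kolmogorov prediction formula with exponential windowing. Coefficients of powers of a Blaschke factor, used in Theorem 4, are studied in [16]. Zeros of Gaussian power series are described in [11], and Euler's constant appears in the Mahler measure of random polynomials [3], [23]. The facts about random series that we need are proved in the appendix.

*a) Notation:* The variable $z$ is the unit delay. A signal or impulse response is identified with $f(z)=\sum_{t\ge0}f(t)z^t$, so convolution is multiplication. Coefficients are real unless stated otherwise. We put $\|f\|_\rho^2=\sum_t|f(t)|^2\rho^{2t}$. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|f\|$ and $\|f\|_\infty$. The operator $P_n$ keeps the first $n$ coefficients. Integrals over an angle $\theta$ are with respect to $d\theta/2\pi$.

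## II. PROBLEM FORMULATION

Let $F$ be a real finite Blaschke product, that is, a stable rational all-pass function, of degree $m\ge1$. The model class is $\mathcal G=\mathcal H_2\ominus F\mathcal H_2$, and $\Pi$ is the orthogonal projection onto it. This covers FIR models ($F=z^m$) as well as Laguerre and Kautz models. For $\gamma>0$ let
$$\mathcal S_2=\{G+F\Delta:\ G\in\mathcal G,\ \|\Delta\|\le\gamma\},\qquad \mathcal S_\infty=\{G+F\Delta:\ G\in\mathcal G,\ \|\Delta\|_\infty\le\gamma\}.$$
The system $H$ lies in $\mathcal S$, which denotes either set. We observe
$$y(t)=(uH)(t)+w(t),\qquad t=0,\dots,n-1,$$
where $w$ is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The input $u$ is known and has power at most some $\nu\in(0,\infty)$:
$$\limsup_n\frac1n\sum_{t<n}u(t)^2\le\nu .$$
Fix $\xi\in(0,1/2)$. Let $\chi$ be the $(1-\xi)$-quantile of $|Z|$, where $Z\sim N(0,I_m)$.

**Definition 1:** The radius of uncertainty $R_n$ is the infimum of those $r$ for which some algorithm $\hat G:\mathbb R^n\to\mathcal G$ satisfies
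$$\operatorname{Prob}\Big\{\sup_{H\in\mathcal S}\|\hat G(y)-\Pi H\|>r\Big\}\le\xi .$$
The input is *uniformly consistent* if, for some sequence of algorithms, this probability tends to zero for every $r>0$.

**Remark:** This is the criterion of [12]. Our upper bounds are proved for $\mathcal S_2$, using linear algorithms. Our lower bounds are proved for $\mathcal S_\infty\subset\mathcal S_2$, for all algorithms, and with the supremum outside the probability. Every theorem therefore holds for both sets and for both placements of the supremum.

Positive constants $c,C$ depend only on $F$ and $\xi$, unless a subscript indicates otherwise.

Fix $r_0<1$ larger than the moduli of the zeros of $F$. Elements of $\mathcal G$ are analytic on $|z|\le1/r_0$. The projection $\Pi f$ is the unique element of $\mathcal G$ that agrees with $f$ at the zeros of $F$, with multiplicity. This defines $\Pi f$ for every $f$ analytic on $|z|\le r_0$, and Cauchy's estimates give
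$$\|\Pi f\|\le C\|f\|_{r_0},\qquad \Pi(fh)=\Pi(f\,\Pi h),\qquad \|\Pi(fh)\|\le C\max_{|z|\le r_0}|f|\;\|\Pi h\|. \tag{1}$$
Write $Th=P_n(uh)\in\mathbb R^n$. Causality and the bound $\|\Pi H\|_\infty\le C\|H\|$ give, respectively,
$$\|T(fh)\|\le\|f\|_\infty\|Th\|,\qquad\quad \|H\|_\infty\le c\gamma\ \Longrightarrow\ H\in\mathcal S_\infty. \tag{2}$$

## III. REDUCTION TO A QUADRATIC PROBLEM

For $\mu>0$, define a quadratic form on $\mathcal H_2$ and an information matrix on $\mathcal G$ by
$$Q_n(h)=\|Th\|^2+\mu\|h\|^2,\qquad \langle g,\mathcal J_n(\mu)g\rangle=\min\{Q_n(h):\Pi h=g\}.$$
The value $\mu=\lambda:=\sigma^2/\gamma^2$ balances noise against unmodeled dynamics. For this value put
$$\omega_n=\sigma\|\mathcal J_n(\lambda)^{-1}\|^{1/2}=\max\{\|\Pi h\|:Q_n(h)\le\sigma^2\}.$$
The sequence $\omega_n$ is nonincreasing.

**Proposition 1:**

(a) Let $s=\|\mathcal J_n(\mu)^{-1}\|^{1/2}$. If $s\sqrt\mu<1$, then
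$$R_n\le\frac{(\chi\sigma+\gamma\sqrt\mu)\,s}{1-s\sqrt\mu}.$$
In particular, $R_n\le C\omega_n$ whenever $\omega_n\le\gamma/2$.

(b) $R_n\ge c\,\omega_n$.

(c) $R_n\ge(1-\epsilon(\mu))\,\chi\sigma\,(\det\mathcal J_n(\mu))^{-1/(2m)}$, where $\epsilon(\mu)$ does not depend on $u$ or $n$ and tends to zero as $\mu\to\infty$.

*Proof:* (a) Let $M=T^*T+\mu I$ and $A=\Pi M^{-1}T^*$. Since $\mathcal J_n^{-1}=\Pi M^{-1}|_{\mathcal G}$, we have $\|\Pi M^{-1/2}\|=s$. Hence
$$\|A\|\le s,\qquad \|AT-\Pi\|=\|\mu\Pi M^{-1}\|\le s\sqrt\mu .$$
Use the algorithm
$$\hat G=(AT|_{\mathcal G})^{-1}Ay. \tag{3}$$
Its error is $(AT|_{\mathcal G})^{-1}[(AT-\Pi)F\Delta+Aw]$. The vector $Aw$ does not depend on $H$, and it is Gaussian with covariance at most $\sigma^2s^2I$. The bound follows.

(b) Take $\mu=\lambda$, and choose $h$ with $Q_n(h)=\sigma^2$ and $\|\Pi h\|=\omega_n$. Then $\|h\|\le\gamma$. Let $f$ be the outer function with $f(0)>0$ and $|f|=\min(1,\gamma/|h|)$ on the unit circle. Since $\log^+x\le x^2/2$, we have $\log f(0)\ge-1/2$. Harnack's inequality gives $|1/f|\le C$ on $|z|\le r_0$, so $\|\Pi(fh)\|\ge c\omega_n$ by (1).

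By (2), the systems $\pm c'fh$ lie in $\mathcal S_\infty$ for small $c'$, and their noiseless outputs have norm at most $c'\sigma$. If $c'$ is small enough, no test between them has both error probabilities at most $\xi$. Thus $R_n\ge c'\|\Pi(fh)\|$.

(c) See the appendix. ∎

Algorithm (3) fits all $n$ taps by regularized least squares, projects the fit onto $\mathcal G$, and applies an $m\times m$ correction. The next lemma bounds its information by using an all-pass factor of the input as an instrument.

**Lemma 1:** Let $u=BU$, where $B$ is a real finite Blaschke product and $U$ is analytic in the unit disc. Suppose $e^{1/n}\le\beta\le1/r_0$ and $B$ is analytic on $|z|\le\beta$. Then for all $h\in\mathcal H_2$,
$$\|\Pi(Uh)\|\le\|Th\|+C\beta^{-n}\max_{|z|=\beta}|B|\,\max_{|z|=e^{-1/n}}|u|\;\|h\|.$$

*Proof:* Let $g\in\mathcal G$ have unit norm. Multiplication by $B$ is an isometry, so $\langle\Pi f,g\rangle=\sum_t(Bf)(t)(Bg)(t)$ for $f\in\mathcal H_2$. The coefficients of $Bg$ decay exponentially, so the identity extends by locally uniform approximation to all $f$ analytic in the disc.

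Take $f=Uh$, so that $Bf=uh$. By Cauchy–Schwarz, the terms with $t<n$ contribute at most $\|Th\|$. The remaining terms contribute at most $e\beta^{-n}\|uh\|_{e^{-1/n}}\|Bg\|_\beta$. ∎

## IV. CHARACTERIZATION OF INPUTS

### A. Uniform Consistency

The Nevanlinna class $\mathcal N$ consists of the analytic functions in the unit disc with
$$\sup_{\rho<1}\int\log^+|u(\rho e^{i\theta})|<\infty .$$
These are exactly the analytic quotients of two bounded analytic functions. The class contains every Hardy space $\mathcal H_p$ with $p>0$, and its members have finite radial limits almost everywhere [6, Ch. 2].

**Theorem 1:** An input is uniformly consistent if and only if $u\notin\mathcal N$. In particular, the property does not depend on $F$, $\gamma$ or $\sigma$.

*Proof:* Algorithm (3) with $\mu=\lambda$ does not depend on $\xi$. By Proposition 1, uniform consistency is therefore equivalent to $\omega_n\to0$.

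Suppose $u\in\mathcal N$. Then $ub=a$ for some $a,b\in\mathcal H_\infty$ with $b\ne0$. Taking real or imaginary parts of the coefficients, we may assume that $a$ and $b$ are real. If $\Pi b=0$, then $F$ divides $b$, hence also $a$, and we cancel it. After finitely many cancellations, $\Pi b\ne0$. Since $Q_n(b)\le\|a\|^2+\lambda\|b\|^2$ for all $n$, the sequence $\omega_n$ is bounded away from zero.

Conversely, suppose $\omega_n\ge\epsilon>0$ for all $n$. Choose $h_n$ with $Q_n(h_n)\le\sigma^2$ and $\|\Pi h_n\|\ge\epsilon$. A subsequence converges weakly to some $h\in\mathcal H_2$, and $h\ne0$ because $\Pi$ has finite rank. For each $k$ we have $\|P_k(uh)\|\le\sigma$. Hence $uh\in\mathcal H_2$, and $u=(uh)/h\in\mathcal N$. ∎

For quantized inputs the condition becomes elementary.

**Corollary 1:** A bounded integer-valued input is uniformly consistent if and only if it is not eventually periodic.

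*Proof:* An eventually periodic input is a polynomial divided by $1-z^k$, so it lies in $\mathcal N$. Conversely, Cantor [2] proved that a function in $\mathcal N$ with integer Taylor coefficients is rational. Its coefficients then eventually obey a linear recurrence. Since they take finitely many values, they are eventually periodic. ∎

Thus all but countably many binary inputs work. The next two examples show that the input spectrum does not decide the question in either direction.

*b) Example:* The input $u=\sum_kz^{2^k}$ has zero power. By the Hardy–Littlewood high indices theorem, a series with these gaps converges wherever it has a finite radial limit. It therefore has no finite radial limit, and the input is uniformly consistent.

*c) Example:* Divide time into consecutive blocks of lengths $2l_k$, where $l_k=k^5$. On block $k$ let $u(t)=a_k(t)\cos(\theta_kt)$, where $\theta_k=\pi\sqrt2\,k$ and $a_k$ is the triangular window of height one.

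Since $|\sin\theta_k|\ge c/k$, summation by parts shows that block $k$ contributes $(l_k/3)\cos(\tau\theta_k)+O_\tau(k)$ to $\sum_tu(t)u(t+\tau)$. For $\tau\ne0$ the partial sums of $\cos(\tau\theta_k)$ are bounded. The normalized autocorrelations therefore converge to $1/6$ at $\tau=0$ and to zero elsewhere. So $u$ is bounded and has a white spectrum.

However, the transform of $a_k$ is a shifted Fejér kernel, of modulus at most $1/(l_k\sin^2(\theta/2))$. The $k$th block $u_k$ thus satisfies $\int|u_k|^{1/4}\le Ck^{-5/4}$. Summing gives $u\in\mathcal H_{1/4}\subset\mathcal N$, so no algorithm is uniformly consistent with this input.

### B. Sample Complexity

For $r_0\le\rho<1$, let $O_\rho$ be the function that is analytic and zero-free on $|z|\le\rho$, is positive at the origin, and satisfies
$$|O_\rho|^2=\lambda+|u|^2\qquad\text{on }|z|=\rho .$$
Define
$$V(\rho)=\sigma\max\{\|\Pi(g/O_\rho)\|:\ g\in\mathcal G,\ \|g\|=1\}.$$
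This is the norm of an $m\times m$ matrix obtained from one spectral factorization. For the one-tap model $F=z$,
$$V(\rho)=\gamma\exp\Big(-\frac12\int\log\Big(1+\frac{\gamma^2}{\sigma^2}|u(\rho e^{i\theta})|^2\Big)\Big).$$
The exponent is, up to a bounded term, minus the Nevanlinna characteristic of $\gamma u/\sigma$.

**Theorem 2:** For every input there is $n_0=n_0(u,F,\lambda)$ such that, for $n\ge n_0$,
$$R_n\ge cV(e^{-1/n}),$$
and
$$R_n\le CV(\rho)\qquad\text{whenever } r_0\le\rho\le n^{-2/n}\text{ and }V(\rho)\le c\gamma .$$

*Proof:* By Proposition 1 it suffices to bound $\omega_n$, so take $\mu=\lambda$. Finite power implies $|u|\le C_un$ on $|z|\le e^{-1/n}$.

For the upper bound, let $Q_n(h)\le1$. For large $n$,
$$\|(I-P_n)(uh)\|_\rho\le e\rho^n\|uh\|_{e^{-1/n}}\le C_un^{-1}\|h\|\le1 .$$
Hence $\|O_\rho h\|_\rho^2=\|uh\|_\rho^2+\lambda\|h\|_\rho^2\le2$. By (1), $g=\Pi(O_\rho h)$ has norm at most $C$, and $\Pi h=\Pi(g/O_\rho)$. Thus $\omega_n\le CV(\rho)$.

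For the lower bound, let $\rho=e^{-1/n}$ and let $g$ attain $V(\rho)$. Put $f=g/O_\rho$ and $h=P_nf$. Since $P_n(uh)=P_n(uf)$,
$$Q_n(h)\le e^2\big(\|uf\|_\rho^2+\lambda\|f\|_\rho^2\big)=e^2\|g\|_\rho^2\le e^2 .$$
By (1), $\|\Pi(f-h)\|\le Cr_0^n\lambda^{-1/2}$. Also $1=\|\Pi(O_\rho f)\|\le C_{u,\lambda}\,n\|\Pi f\|$. For large $n$ it follows that $\|\Pi h\|\ge\|\Pi f\|/2$, and so $\omega_n\ge V(\rho)/(2e)$. ∎

Let $L(\epsilon)$ be the least $n\ge n_0$ with $R_n\le\epsilon$. Let $N(\epsilon)$ be the least $k\ge n_0$ with $V(e^{-1/k})\le\epsilon$. Either may be infinite.

**Corollary 2:** For all small $\epsilon$,
$$N(C\epsilon)\le L(\epsilon)\le\lceil3N(c\epsilon)\log N(c\epsilon)\rceil .$$

*Proof:* The first inequality is the lower bound of Theorem 2. For the second, note that $e^{-1/k}\le n^{-2/n}$ when $n=\lceil3k\log k\rceil$ and $k$ is large. ∎

## V. FUNDAMENTAL BOUNDS AND OPTIMAL INPUTS

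### A. Inputs Fixed Independently of the Data Length

The upper logarithmic density of a set $E$ of positive integers is
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in E,\ n\le N}\frac1n .$$

**Theorem 3:** Let $u$ be any input of power at most $\nu$, and let $K>1$. Outside a set of $n$ of upper logarithmic density at most $1/K$,
$$R_n^2\ge c\,e^{-K}\,\frac{\sigma^2\log n}{\nu n}. \tag{4}$$
For FIR models, moreover,
$$\limsup_n\frac{\nu n}{\log n}R_n^2\ge e^{-1}\chi^2\sigma^2. \tag{5}$$

The proof rests on the fact that the product of the informations at successive data lengths is a determinant, which causality forces to be small.

**Lemma 2:** Let $u$ have complex coefficients, with $\limsup_{\rho\to1}(1-\rho^2)\|u\|_\rho^2\le\nu$. Fix $\mu>0$, and let $J_n=\min\{Q_n(h):h(0)=1\}$, where $h$ may be complex. Outside a set of upper logarithmic density at most $1/K$,
$$J_n\le(1+o(1))\,e^K\,\frac{\nu n}{\log n}.$$

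*Proof:* Let $T_n$ be the $n\times n$ lower triangular matrix with entries $u(i-j)$. Put $D_n=\det(\mu I+T_n^*T_n)$ and $D_0=1$. Deleting the first row and column of $T_n^*T_n$ leaves $T_{n-1}^*T_{n-1}$. Taking a Schur complement gives
$$J_n=D_n/D_{n-1}.$$
By the Cauchy–Binet formula,
$$D_n=\sum_{k=0}^n\mu^{n-k}\sum_{|I|=|I'|=k}|\det(T_n)_{I,I'}|^2 .$$
Let $T_{n,\rho}$ have entries $\rho^{i-j}u(i-j)$, where $0<\rho<1$. Its $(I,I')$ minor equals that of $T_n$ multiplied by $\rho^d$, where
$$d=\sum_{i\in I}i-\sum_{j\in I'}j\le k(n-k)\le n(n-k).$$
Applying Cauchy–Binet again, and then Hadamard's inequality, we obtain
$$D_n\le\det\big(\mu\rho^{-2n}I+T_{n,\rho}^*T_{n,\rho}\big)\le\big(\mu\rho^{-2n}+\|u\|_\rho^2\big)^n .$$
Choose $\rho^{-2n}=n/\log^2n$, so that $1-\rho^2\sim\log n/n$. Then
$$f_n:=\frac1n\sum_{k=1}^n\log J_k\le\log\frac{\nu n}{\log n}+o(1). \tag{6}$$
Since $J_n$ is nondecreasing, $\log J_n-f_n=(n-1)(f_n-f_{n-1})\ge0$. Therefore
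$$\sum_{n\le N}\frac{\log J_n-f_n}{n}\le f_N-f_1\le\log N+O(1).$$
The set where $\log J_n>f_n+K$ thus has upper logarithmic density at most $1/K$. Outside it, (6) gives the claim. ∎

*Proof of Theorem 3:* By Abel summation, $u$ satisfies the hypothesis of Lemma 2. For $F=z^m$, the same Schur complement argument gives $\det\mathcal J_n=D_n/D_{n-m}\le J_n^m$. Apply Proposition 1(c), and let $K\downarrow1$ and $\mu\to\infty$. This proves (5).

For (4), take $\mu=\lambda$ and a zero $\alpha$ of $F$. We may allow complex $h$ in the definition of $\omega_n$, because both quadratic forms split into real and imaginary parts. Put
$$b(z)=\frac{z-\alpha}{1-\bar\alpha z},\qquad Wf=\frac{\sqrt{1-|\alpha|^2}}{1-\bar\alpha z}\,(f\circ b),\qquad \tilde u=u\circ b^{-1}.$$
The operator $W$ is unitary on complex $\mathcal H_2$, and $W1$ lies in the complexification of $\mathcal G$.

The map $b^{-1}$ sends the disc of radius $\rho$ into the disc of radius $\rho'=(\rho+|\alpha|)/(1+\rho|\alpha|)$, and $1-\rho'\ge c(1-\rho)$. Evaluating at $\alpha$ the harmonic majorant of $|u|^2$ on the latter disc gives
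$$\|\tilde u\|_\rho^2\le\frac{\rho'+|\alpha|}{\rho'-|\alpha|}\|u\|_{\rho'}^2 .$$
So Lemma 2 applies to $\tilde u$, with $C\nu$ in place of $\nu$.

Let $\tilde h$ attain the corresponding minimum $\tilde J_N$, and put $h=W\tilde h$. Then $\|h\|=\|\tilde h\|$ and $\|\Pi h\|\ge|\langle h,W1\rangle|=1$. Also
$$uh=WP_N(\tilde u\tilde h)+Wv,\qquad v=(I-P_N)(\tilde u\tilde h).$$
Let $s=\max_{|z|=1/2}|b|<1$. Cauchy's estimate on the circle of radius $\sqrt s$ gives $|Wv|\le C_us^{N/2}\|\tilde h\|$ on $|z|=1/2$. Choose an integer $k$ with $s^{k/2}\le1/4$. For $N\ge kn$ we obtain $\|P_nWv\|\le C_u2^{-n}\|\tilde h\|$. Hence $Q_n(h)\le(1+o(1))\tilde J_N$, and
$$\omega_n^2\ge(1-o(1))\,\sigma^2/\tilde J_N .$$
By Proposition 1(b), (4) holds for large $n$ unless every $N\in[kn,kn+k)$ is exceptional in Lemma 2. The sum of $1/N$ over this interval is at least $1/(n+1)$. Such $n$ therefore have upper logarithmic density at most $1/K$. ∎

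### B. Inputs Designed for the Data Length

The logarithm disappears when the input may depend on $n$, even under an amplitude constraint.

**Theorem 4:** For all large $n$,
$$\frac{c\sigma}{\sqrt n}\le\inf_{\sup_t|u(t)|\le1}R_n\le\frac{C\sigma}{\sqrt n}.$$
For suitable constants $c_1,c_2>0$, the upper bound is attained by
$$u=c_1\sqrt k\,(1-z^2)\Big(\frac{z-1/2}{1-z/2}\Big)^k,\qquad k=\lfloor c_2n\rfloor .$$

*Proof:* For any input bounded by one and any $g\in\mathcal G$, (2) gives $\|Tg\|\le C\sqrt n\|g\|$. The lower bound follows from Proposition 1(b).

We next check the amplitude of the proposed input. Let $b=(z-1/2)/(1-z/2)$ and write $b(e^{i\theta})=e^{i\phi(\theta)}$. Then $\phi'=3/(5-4\cos\theta)$, so $|\phi''|\ge c|\sin\theta|$. The $t$th coefficient of $(1-z^2)b^k$ is
$$\int(1-e^{2i\theta})\,e^{i(k\phi(\theta)-t\theta)} .$$
Van der Corput's lemma [15, Ch. VIII] states that $|\int_I\psi e^{i\Phi}|\le C\kappa^{-1/2}(\sup_I|\psi|+\int_I|\psi'|)$ if $|\Phi''|\ge\kappa$ on the interval $I$. The arcs where $2^{-j-1}<|\sin\theta|\le2^{-j}$ thus contribute at most $C(k2^{-j})^{-1/2}2^{-j}$. The sum over $j$ is at most $Ck^{-1/2}$, so $|u(t)|\le1$ for small $c_1$.

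Apply Lemma 1 with $B=b^k$, $U=c_1\sqrt k(1-z^2)$ and a fixed $\beta\in(1,\min(2,1/r_0))$. For small $c_2$ we have $|B|\le\beta^{n/2}$ on $|z|=\beta$. Using (1) for $1/U$, we get
$$c\sqrt n\,\|\Pi h\|\le\|\Pi(Uh)\|\le\|Th\|+o(1)\|h\| .$$
Hence $\omega_n\le C\sigma/\sqrt n$ for large $n$, and Proposition 1(a) applies. ∎

## VI. WHITE NOISE INPUTS

We now show that the order in Theorem 3 is attained.

**Theorem 5:** Let $u(t)$ be i.i.d. and independent of the noise, with mean zero, variance $\nu>0$ and all moments finite. For almost every realization of $u$, and for all $F,\gamma,\sigma,\xi$,
$$\lim_{n\to\infty}\frac{\nu n}{\log n}R_n^2=e^{\gamma_E-1}\chi^2\sigma^2 .$$

By scaling we assume $\nu=1$. For $\delta>0$, let $B=B_\delta$ be the real finite Blaschke product whose zeros are those of $u$ in $|z|<e^{-\delta}$, with multiplicity. Put $U=u/B$. The following proposition is proved in the appendix.

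**Proposition 2:** Almost surely, the following hold as $\delta\to0$, for every fixed $\eta\in(0,1/2]$.

(a) $2\delta\,U(0)^2\to e^{1-\gamma_E}$, and $U/U(0)\to1$ locally uniformly in the unit disc.

(b) $|B|\le\delta^{-o(1)}$ on $|z|=e^{(1-\eta)\delta}$.

(c) $|U|\ge\delta^{-1/2+o(1)}$ on $|z|=e^{-(1+\eta)\delta}$.

(d) $|u|\le\delta^{-1/2-o(1)}$ on $|z|=e^{-\delta}$.

*Proof of Theorem 5:* Put $j_n=e^{1-\gamma_E}n/\log n$. We show that
$$\mathcal J_n(\mu)/j_n\to I\qquad\text{for every }\mu>0. \tag{7}$$
Fix $\eta\in(0,1/3)$.

For the lower bound in (7), take $\delta=(1+3\eta)\log n/(2n)$ and $\beta=e^{(1-\eta)\delta}$. The poles of $B$ lie outside $|z|\le e^\delta$, and $\beta^{-n}\le n^{-(1+\eta)/2}$. Lemma 1, with (b) and (d), gives
$$\|\Pi(Uh)\|\le\|Th\|+n^{-\eta/2+o(1)}\|h\|\le(1+o(1))\,Q_n(h)^{1/2}.$$
By (a) and (1), the left side equals $(1+o(1))|U(0)|\,\|\Pi h\|$, uniformly in $h$. Hence
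$$\mathcal J_n\ge(1-o(1))\,U(0)^2I=\frac{1-o(1)}{1+3\eta}\,j_nI .$$

For the upper bound, take $\delta=(1-2\eta)\log n/(2n)$ and $\rho=e^{-(1+\eta)\delta}$. Given $g\in\mathcal G$, put $f=g/U$ and $h=P_nf$. Then $Th=P_n(Bg)$, so $\|Th\|\le\|g\|$. By (c),
$$\|h\|\le\rho^{-n}\|f\|_\rho\le n^{(1+\eta)(1-2\eta)/2-1/2+o(1)}\|g\|=o(1)\|g\| .$$
Thus $Q_n(h)\le(1+o(1))\|g\|^2$.

By (1), $\|\Pi(f-h)\|\le C(r_0/\rho)^n\|f\|_\rho$, which is exponentially small. Together with (a), this shows that the linear map $g\mapsto U(0)\Pi h$ converges to the identity on $\mathcal G$. Hence
$$\mathcal J_n\le(1+o(1))\,U(0)^2I=\frac{1+o(1)}{1-2\eta}\,j_nI .$$
Letting $\eta\to0$ proves (7).

Proposition 1 now gives
$$(1-\epsilon(\mu))\chi\sigma\le\liminf_n R_n\sqrt{j_n}\le\limsup_n R_n\sqrt{j_n}\le\chi\sigma+\gamma\sqrt\mu .$$
Let $\mu\to\infty$ on the left and $\mu\to0$ on the right. ∎

**Remark:** The limit does not depend on $\gamma$. An arbitrarily small ball of unmodeled dynamics multiplies the classical squared radius $\chi^2\sigma^2/(\nu n)$ asymptotically by $e^{\gamma_E-1}\log n\approx0.655\log n$. Algorithm (3) with small fixed $\mu$ comes arbitrarily close to this constant.

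**Remark:** The obstruction noted in [12] is that the normalized autocorrelations of white noise have nonvanishing total energy. This rules out using the input as its own instrument. The instrument $Bg$ avoids the obstruction because it is built from the zeros of the input.

## VII. CONCLUSIONS

Under $\mathcal H_2$ or $\mathcal H_\infty$ unmodeled dynamics, unbounded Nevanlinna characteristic takes the place of persistency of excitation. A spectral factorization inside the unit disc gives the sample complexity of each input. The optimal order of the error is $\sqrt{\log n/n}$ for a fixed input, and $n^{-1/2}$ for a bounded input designed for the data length.

The results concern open-loop experiments started from rest, and do not cover inputs generated by feedback. For FIR models, the best constant among fixed inputs lies between $e^{-1}$ and $e^{\gamma_E-1}$. Its exact value remains open.

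## VIII. APPENDIX

**(Proof of Proposition 1(c))** The minimizers defining $\mathcal J_n(\mu)$ form an $m$-dimensional space. Choose a basis $h_1,\dots,h_m$ of it that is orthonormal for $Q_n/\sigma^2$. The map $a\mapsto\Pi\sum_ja_jh_j$ has determinant of modulus $\sigma^m(\det\mathcal J_n)^{-1/2}$.

On the unit circle put $v=(\sum_j|h_j|^2)^{1/2}$, so that $\int v^2\le m\sigma^2/\mu$. Let $f$ be outer, with $f(0)>0$ and $|f|=\min(1,\mu^{-1/4}/v)$. Then
$$\log f(0)\ge-\frac{m\sigma^2}{2\sqrt\mu},\qquad \|f-1\|^2\le2-2f(0).$$
So $f\to1$ uniformly on $|z|\le r_0$ as $\mu\to\infty$, at a rate independent of $u$ and $n$.

Put $H_a=f\sum_ja_jh_j$. By (2), $\|TH_a\|\le\sigma|a|$, and $H_a\in\mathcal S_\infty$ whenever $|a|\le\varrho:=c\gamma\mu^{1/4}$. By (1), the map $La=\Pi H_a$ satisfies
$$|\det L|=(1+o(1))\,\sigma^m(\det\mathcal J_n)^{-1/2}.$$

The data for $H_a$ can be simulated from $x=a+Z$, with $Z\sim N(0,I_m)$, by adding suitable independent Gaussian noise to $TH_x$. An algorithm of radius $r$ then locates $a$, with probability at least $1-\xi$, in an ellipsoid. This ellipsoid has the volume of a ball of radius $r'=r|\det L|^{-1/m}$.

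Average over $a$ uniform in the ball of radius $\varrho$. Unless $|Z|>\sqrt\varrho$, the point $x$ lies in the ball of radius $\varrho+\sqrt\varrho$. Among sets of given volume, a centered ball has the largest Gaussian measure. Integrating first over $a$ therefore gives
$$1-\xi\le\operatorname{Prob}\{|Z|>\sqrt\varrho\}+(1+\varrho^{-1/2})^m\operatorname{Prob}\{|Z|\le r'\}.$$
Hence $r'\ge\chi-o(1)$ as $\mu\to\infty$. ∎

In the rest of the appendix, $u$ is as in Theorem 5 with $\nu=1$. Constants may depend on its law and on fixed parameters. Put
$$X(z)=\sqrt{1-|z|^2}\,u(z),\qquad d=d(z)=1-|z| .$$
Write the zeros of $u$ as $z_j=e^{-\delta_j+i\theta_j}$, with $\delta_j=\infty$ and $\theta_j=0$ at the origin.

**Lemma 3:** Almost surely, (A)–(C) hold uniformly as $|z|\to1$, and (D) holds as $\delta\to0$.

(A) $|X(z)|\le d^{-o(1)}$.

(B) For each $\kappa\in(0,1)$, $\max_{|\zeta-z|\le\kappa d}|X(\zeta)|\ge d^{o(1)}$.

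(C) The disc $|\zeta-z|\le d/10$ contains $o(\log(1/d))$ zeros of $u$.

(D) Uniformly over compact families of continuous functions $\psi$ on the circle,
$$\int\psi(\theta)\log|X(e^{-\delta+i\theta})|^2\to-\gamma_E\int\psi,\qquad 2\delta\sum_{\delta_j>\delta}\psi(\theta_j)\to\int\psi .$$

*Proof:* (A) The Marcinkiewicz–Zygmund inequality gives $\sup_z\mathbb E|X(z)|^{2p}<\infty$ for every integer $p\ge1$. So $|X|^{2p}$ is almost surely integrable over the disc. The sub-mean-value inequality for $|u|^{2p}$, on the disc of radius $d/2$ about $z$, gives $|X(z)|=O(d^{-1/p})$.

(B) Fix $\epsilon\in(0,1/2)$, an integer $q\ge2/\epsilon$, and distinct $x_1,\dots,x_{2q}\in[1,1+\kappa/2]$. For $z=e^{-\delta+i\theta}$, consider the vector with entries $\sqrt\delta\,u(e^{-x_l\delta+i\theta})$. Its real and imaginary parts are
$$\sum_tu(t)\cos(t\theta)v_t,\qquad\sum_tu(t)\sin(t\theta)v_t,\qquad\text{where } v_t=\sqrt\delta\,(e^{-x_l\delta t})_{l\le2q}.$$
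Their covariances sum to $\sum_tv_tv_t^*$, which converges to the positive definite matrix $(1/(x_l+x_{l'}))$. For small $\delta$ the sum is thus at least $2cI$. One of the two covariances has $q$ eigenvalues at least $c$, since otherwise the subspaces on which they are smaller than $c$ would intersect. Let $Y$ be the projection of the corresponding vector onto those $q$ eigenvectors.

For small $s$ we have $|\mathbb Ee^{isu(0)}|\le e^{-s^2/4}$. Since $|v_t|\le C\sqrt\delta$, it follows that $|\mathbb Ee^{i\langle\tau,Y\rangle}|\le e^{-c|\tau|^2}$ for $|\tau|\le\delta^{-\epsilon}$. Esseen's inequality [7] states that
$$\operatorname{Prob}\{|Y|\le r\}\le C_qr^q\int_{|\tau|\le1/r}|\mathbb Ee^{i\langle\tau,Y\rangle}|\,d\tau .$$
So the maximum in (B) is below $\delta^\epsilon$ with probability at most $C\delta^{\epsilon q}\le C\delta^2$.

Apply this with $\kappa/4$ in place of $\kappa$ to a net of centers, with $O(2^k)$ centers in each annulus $2^{-k-1}\le d<2^{-k}$. Choose the net so that every disc in (B) contains one of the smaller discs. The Borel–Cantelli lemma proves (B).

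(C) By (B), there is $z'$ within $d/100$ of $z$ with $|u(z')|\ge d^{-1/2+o(1)}$. By (A), $|u|\le d^{-1/2-o(1)}$ on the disc of radius $d/2$ about $z'$. Jensen's formula shows that $o(\log(1/d))$ zeros lie within $d/4$ of $z'$. This proves (C).

We record a further consequence. Apply the Poisson–Jensen formula on the same disc, and Harnack's inequality to the terms that are harmonic within $d/4$ of $z'$. For $|\zeta-z'|\le d/8$ this gives
$$\big|\log|X(\zeta)|\big|\le C\log\frac1d+\sum_{|z_j-z'|\le d/4}\log\frac d{|\zeta-z_j|}.$$
Each summand has bounded mean square on an arc of length comparable to $d$. Covering the circle by such arcs, we obtain, for small $\delta$,
$$\int\log^2|X(e^{-\delta+i\theta})|\le C\log^2(1/\delta). \tag{8}$$

(D) First let $\psi$ be a nonnegative trigonometric polynomial. Write $X_\theta=X(\rho e^{i\theta})$, where $\rho=e^{-\delta}$. Then
$$\mathbb EX_\theta\overline{X_{\theta'}}=\frac{1-\rho^2}{1-\rho^2e^{i(\theta-\theta')}},\qquad \mathbb EX_\theta X_{\theta'}=\frac{1-\rho^2}{1-\rho^2e^{i(\theta+\theta')}} .$$
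Exclude the pairs for which one of $\theta\pm\theta'$, $2\theta$, $2\theta'$ is within $\sqrt\delta$ of $2\pi\mathbb Z$. These pairs have measure $O(\sqrt\delta)$. For all other pairs, $(X_\theta,X_{\theta'})\in\mathbb R^4$ has covariance $\frac12I+O(\sqrt\delta)$.

In fixed dimension, the Berry–Esseen theorem [1] bounds the error of Gaussian approximation on convex sets by a constant times the sum of the standardized third absolute moments. Here that sum is $O(\sqrt\delta)$. The squared modulus of a standard complex Gaussian is exponentially distributed. Applying the theorem to products of discs, we find that
$$Y(s)=\int\psi(\theta)\big(\mathbf 1\{|X_\theta|^2\le s\}-(1-e^{-s})\big)$$
satisfies $\mathbb EY(s)^2\le C\sqrt\delta$, uniformly in $s>0$.

Let $\ell=\log(1/\delta)$, and let $\delta$ run through the sequence $e^{-\sqrt k}$. By Markov's inequality and Borel–Cantelli, almost surely and eventually,
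$$\int_{-\ell}^{\ell}|Y(e^x)|\,dx\le\delta^{1/8},\qquad \operatorname{meas}\{\theta:|X_\theta|^2\le\delta\}\le\delta^{1/8}.$$
The logarithm of $s$, truncated to $[-\ell,\ell]$, equals $\ell-\int_{-\ell}^\ell\mathbf 1\{s\le e^x\}\,dx$. Also $\int_0^\infty e^{-s}\log s\,ds=-\gamma_E$. So the first limit in (D) holds along the sequence for the truncated logarithm. By (A), (8) and Cauchy–Schwarz, removing the truncation changes the integral by $O(\delta^{1/16}\ell)$.

To pass to all $\delta$ and to count the zeros, we use convexity. Put
$$I_\psi(\delta)=\int\psi(\theta)\log|u(e^{-\delta+i\theta})| .$$
The Laplacian of $\log|u|$ is $2\pi$ times the counting measure of the zeros. Hence $I_\psi''+I_{\psi''}$ is the measure with mass $\psi(\theta_j)$ at each $\delta_j$. By (8), $I_{\psi''}(\delta)=O(\log(1/\delta))$. The function
$$\tilde I(\delta)=I_\psi(\delta)+\int_0^\delta(\delta-s)I_{\psi''}(s)\,ds$$
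is therefore convex and differs from $I_\psi$ by $o(1)$. Its right derivative is $-\sum_{\delta_j>\delta}\psi(\theta_j)+O(1)$.

Along the sequence $e^{-\sqrt k}$ we have shown that
$$\tilde I(\delta)=-\tfrac12(\log2\delta+\gamma_E)\int\psi+o(1).$$
Successive ratios of this sequence tend to one. The convex functions $x\mapsto\tilde I(\delta x)+\frac12\log\delta\int\psi$ thus converge on asymptotically dense subsets of $(0,\infty)$ to $-\frac12(\log2x+\gamma_E)\int\psi$. By convexity they converge locally uniformly, and so do their right derivatives. Evaluating at $x=1$ gives both limits in (D) for this $\psi$.

Finally, $\int|X_\theta|^2\to1$ by the strong law of large numbers and Abel summation. Together with the case $\psi=1$, this bounds $\int|\log|X_\theta||$. Both measures in (D) thus have bounded total variation. The limits extend from a countable dense family of nonnegative trigonometric polynomials to all continuous $\psi$, uniformly on compact families. ∎

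**(Proof of Proposition 2)** Part (d) is Lemma 3(A). Let
$$\Gamma(z,\zeta)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|\zeta|^2)}{|z-\zeta|^2}\Big)$$
be the Green function of the unit disc. Then $-\log|B(z)|=\sum_{\delta_j>\delta}\Gamma(z,z_j)$.

(a) Let $\rho=e^{-\delta}$, let $\Gamma_\rho$ be the Green function of $|z|<\rho$, and let $p_a(\theta)$ be the Poisson kernel of the unit disc. All estimates below are uniform for $a$ in a compact subset of the disc. The Poisson–Jensen formula gives
$$\log|U(a)|=\int p_{a/\rho}(\theta)\log|u(\rho e^{i\theta})|+\sum_{\delta_j>\delta}(\Gamma-\Gamma_\rho)(a,z_j).$$
By (D), the integral equals $-\frac12(\log2\delta+\gamma_E)+o(1)$.

The function $(\Gamma-\Gamma_\rho)(a,\cdot)$ is harmonic in $|z|<\rho$, with boundary values $\delta p_a(\theta)+O(\delta^2)$. Its value at $z_j$ is therefore $\delta(p_a(\theta_j)+O(1-|z_j|))$. The sum has $O(1/\delta)$ terms by (D), and $|z_j|\to1$. So the sum equals $\delta\sum_{\delta_j>\delta}p_a(\theta_j)+o(1)$, which tends to $1/2$.

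Thus $2\delta|U(a)|^2\to e^{1-\gamma_E}$ locally uniformly. Every locally uniform limit of $U/U(0)$ is analytic, has modulus one and equals one at the origin. Hence $U/U(0)\to1$.

(b) Let $|z|=e^{-(1-\eta)\delta}$. Every zero of $B$ satisfies $|z-z_j|\ge c_\eta(1-|z_j|)$, and
$$\Gamma(z,z_j)\le\frac{2\delta(1-|z_j|)}{|z-z_j|^2}.$$
Divide the annulus $2^{-k-1}<1-|\zeta|\le2^{-k}$ into $2^k$ equal sectors. By (C), each contains at most $n_k$ zeros, where $n_k=o(k)$. A zero of $B$ lying $l$ sectors away from $\arg z$ contributes at most $C_\eta\delta2^k/(1+l)^2$. Hence
$$-\log|B(z)|\le C_\eta\,\delta\sum_{2^k\le2/\delta}2^kn_k=o(\log(1/\delta)). \tag{9}$$
Part (b) follows from $|B(1/\bar z)|=1/|B(z)|$.

(c) By (A) and (9) with $\eta=1/2$, we have $|U|\le M=\delta^{-1/2-o(1)}$ on $|z|=e^{-\delta/2}$, and hence inside that circle. So $\log(M/|U|)$ is nonnegative and harmonic in $|z|<e^{-\delta}$.

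Let $|z|=e^{-(1+\eta)\delta}$. By (B), some $z'$ within $\eta\delta/4$ of $z$ has $|U(z')|\ge|u(z')|\ge\delta^{-1/2+o(1)}$. Harnack's inequality on the disc of radius $\eta\delta/2$ about $z$ gives $\log(M/|U(z)|)=o(\log(1/\delta))$, which is (c). ∎
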